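# Learning Fixed Points of the State-Expansion Operator in Autonomous Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2023) showed that the set $\mathcal S^\to_L$ of incrementally $L$-controllable states is the least fixed point of a state-expansion operator $\mathcal T_L$. Without an identifiability assumption, their algorithm is only guaranteed to return some set between $\mathcal S^\to_L$ and $\mathcal S^\to_{L(1+\epsilon)}$. We ask what it costs to return a *fixed point*. Let $S=|\mathcal S^\to_{L(1+\epsilon)}|$ and let $A$ be the number of actions. For small $\epsilon$, an approximate fixed point, $\mathcal T_L(\mathcal K)\subseteq\mathcal K\subseteq\mathcal T_{L(1+\epsilon)}(\mathcal K)$, costs $\tilde\Theta(LSA/\epsilon^2)$ steps. An exact fixed point, at a radius of the learner's choice in $[L,L(1+\epsilon)]$, costs $\tilde\Theta(LS^3A/\epsilon^2)$. We also determine the rates in between. The obstacle is that iterating an estimated operator overfits. We overcome it with a procedure that evaluates the operator on adaptively chosen sets and pays only additively for its positive answers. The results hold in countable state spaces and need no identifiability.

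**Table 1.** Leading terms in $1/\epsilon$. Here $\Gamma\le S$ is the branching factor, and *closed* means $\mathcal T_L(\mathcal K)\subseteq\mathcal K$.

| Result | Sample complexity | Output set |
|---|---|---|
| DisCo (Tarbouriech et al., 2020) | $\tilde O(L^3S\Gamma A/\epsilon^2)$ | closed (implicit in its stopping rule) |
| LAE (Chen et al., 2023) | $\tilde O(LS\Gamma A/\epsilon^2)$ | between $\mathcal S_L^\to$ and $\mathcal S^\to_{L(1+\epsilon)}$ |
| LAE, assuming identifiability | $\tilde O(LSA/\epsilon^2)$ | exact fixed point |
| **Theorems 2 and 4** | $\tilde\Theta(LSA/\epsilon^2)$ | closed, approximate fixed point |
| **Theorems 3 and 4** | $\tilde\Theta(LS^3A/\epsilon^2)$ | exact fixed point |

## 1 Introduction

In autonomous exploration (AX), introduced by Lim & Auer (2012), an agent enlarges a set of known states by adding those it can reach in $L$ expected steps through known states. Chen et al. (2023) turned this step into an operator $\mathcal T_L$, whose iterates form the *layers* of the target set.

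The natural moment to stop is when the operator has nothing left to add, but the AX objective does not ask for this. A learner may admit borderline states and then overlook a state that they have brought within easy reach. Ruling this out requires evaluating $\mathcal T_L$ on a set that was built from the samples. Estimating the operator on all sets at once avoids the dependence, at the price of a factor $\Gamma$. Assuming identifiability avoids it by excluding borderline states.

Our contributions are the following.

- We show that the difficulty is real. The least fixed point of the empirical operator can be far from closed, even with $\Omega(S)$ samples of every state-action pair (Section 2.1).
- We give a procedure that answers adaptively chosen queries "is $g\in\mathcal T_\ell(\mathcal X)$?" with accuracy $\epsilon L$. With $k$ positive answers, its leading cost is $\tilde O(L(SA+k)/\epsilon^2)$. Negative answers enter only through logarithms (Section 3).
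- We use it to follow the operator layer by layer to an approximate fixed point, with leading cost $\tilde O(LSA/\epsilon^2)$. Outside a small set of radii, $S$ can be replaced by $|\mathcal S_L^\to|$ (Section 4.1).
- We show that exact fixed points are learnable in every MDP with leading cost $\tilde O(LS^3A/\epsilon^2)$, and we prove matching lower bounds (Sections 4.2 and 4.3).

**Related Work.** The sample complexity of AX was improved by Tarbouriech et al. (2020), Cai et al. (2022) and Chen et al. (2023), and Cai et al. proved an $\Omega(LSA/\epsilon^2)$ lower bound. To our knowledge, the cost of returning a fixed point has not been studied. Reward-free exploration (Jin et al., 2020) handles all tasks at a cost quadratic in $S$. Reward-agnostic methods (Ridel & Cohen, 2026; Chen & Zhang, 2026) have a linear leading term, but their tasks are fixed independently of the data.

Our procedure draws on adaptive data analysis (Dwork et al., 2015; Bassily et al., 2016), whose generic bounds would multiply the cost by about $\sqrt k$. Paying only for positive answers is the sparse vector idea (Dwork et al., 2009). Charging only the data involved in an answer appears in Kaplan et al. (2021), and a related accounting in Cohen & Lyu (2023). The new step is a charging rule for planning, where one answer may depend slightly on every state-action pair.

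We also borrow reference value functions (Sidford et al., 2018), the total-variance bound (Azar et al., 2013), entropy on occupancy measures (Zimin & Neu, 2013) and greedy coverage (Zhang et al., 2022). The exact problem is related to finding gaps between bandit arms (Katariya et al., 2019).

## 2 Preliminaries

An MDP has a countable state space $\mathcal S$, a set $\mathcal A$ of $A$ actions, an initial state $s_0$ and an unknown kernel $P$.

**Assumption 1.** A known action RESET leads from every state to $s_0$.

Let $V^\pi_g(s)$ be the expected time that policy $\pi$ takes to reach $g$ from $s$. Let $V^\star_{\mathcal X,g}$ be its minimum over policies that play RESET outside $\mathcal X$. Define
$$v(\mathcal X,g)=V^\star_{\mathcal X,g}(s_0),\qquad \mathcal T_\ell(\mathcal X)=\{g: v(\mathcal X,g)\le \ell\}.$$
The set $\mathcal T_\ell(\mathcal X)$ contains $s_0$ and grows with both $\ell$ and $\mathcal X$.

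**Lemma 1** (Lim & Auer, 2012, Prop. 6; Chen et al., 2023, Lemma 1). *For $\ell\ge1$, the iterates of $\mathcal T_\ell$ from $\{s_0\}$ increase to a finite fixed point $\mathcal S^\to_\ell$.*

By monotonicity, $\mathcal T_\ell(\mathcal X)\subseteq\mathcal X$ implies $\mathcal S_\ell^\to\subseteq\mathcal X$.

**Definition 1** (Fixed-point objective). Let $L\ge1$, $\epsilon\in(0,1]$ and $\rho\in[0,\epsilon]$. A pair $(\mathcal K,\ell)$ solves $\mathrm{FP}(\epsilon,\rho)$ if $L\le \ell\le \ell+\rho L\le L(1+\epsilon)$ and
$$\mathcal T_\ell(\mathcal K)\subseteq\mathcal K\subseteq\mathcal T_{\ell+\rho L}(\mathcal K)\cap\mathcal S^\to_{\ell+\rho L}.$$
The sample complexity is the number of steps within which a learner returns a solution with probability at least $1-\delta$.

Every solution satisfies $\mathcal S^\to_L\subseteq\mathcal K\subseteq\mathcal S^\to_{L(1+\epsilon)}$. The case $\rho=\epsilon$ is the approximate problem of Table 1. The case $\rho=0$ requires $\mathcal K=\mathcal S_\ell^\to$ exactly.

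**Other notation.** We write $S^\to_\ell=|\mathcal S^\to_\ell|$ and $S=S^\to_{L(1+\epsilon)}$. Norms are sup norms, $|d|$ is the total mass of $d\geq0$, and Ent is Shannon entropy. The notation $\tilde O$ hides polylogarithmic factors in the parameters and $1/\delta$, with no dependence on $|\mathcal S|$.

### 2.1 The Empirical Fixed Point Need Not Be Closed

**Lemma 2.** *For every $n\geq1$ there is an MDP with $70n+2$ states with the following property. Let $\hat P$ be the empirical kernel from $n$ samples of each pair, and let $\hat{\mathcal K}$ be its set $\mathcal S^\to_{12}$. Then, with probability one, $\mathcal T_6(\hat{\mathcal K})\not\subseteq\hat{\mathcal K}$.*

*Proof.* For each $j\le 2n$ create states $y_j,k_j$ and a set $C_j$ of 13 states. Add a goal $g$. The transitions are as follows, and all other actions reset.

- At $s_0$, the action *scatter* leads to a uniform $y_j$. Action $j$ starts a deterministic 12-step path to $y_j$.
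- At $y_i$, the action *cross* leads to a uniform state of $C_i$. Action $j\ne i$ starts a deterministic 10-step path to $k_j$, shared by all $i$.
- From $k_j$, one action leads to each state of $C_j$. From $C_j$, one action leads to $g$.

Call $j$ *seen* if $y_j$ occurs among the samples of *scatter*. All $y_j$ lie in $\hat{\mathcal K}$. If $j$ is unseen, then under $\hat P$ the route through *scatter* and $k_j$ reaches any state of $C_j$ in 12 steps, so $C_j\subseteq\hat{\mathcal K}$.

Let $\mathcal Z$ contain all states except $g$ and the seen sets $C_j$. We claim that $\mathcal Z$ is closed at radius 12 under $\hat P$. Reaching $g$ through an unseen $C_j$ takes at least 13 steps. Suppose a state of a seen $C_j$ has value $V\le12$. Its optimal policy starts with *scatter*. From $y_i$ with $i\neq j$, the remaining cost is at least $\min\{11,1+V\}\ge V-1$. From $y_j$, it is at least $\min\{1+V,\,1+\frac{12}{13}(1+V)\}= 1+V$. Since $y_j$ has positive empirical probability, this gives $V>V$, a contradiction.

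Hence $g\notin\hat{\mathcal K}$. Under $P$, however, *scatter* followed by *cross* lands in an unseen $C_j$ with probability at least $1/2$. Each attempt takes three steps, so $v(\hat{\mathcal K},g)\le6$. ∎

## 3 Adaptive Queries through Sample Retirement

The procedure STABLEREACH takes $L$, an accuracy $\eta\in(0,1]$, a size limit $z$, a query limit $T$ and a confidence $\delta$. It maintains a set $\mathcal K$ of known states, initially $\{s_0\}$.

A query is a triple $(\mathcal X,g,\ell)$ with $s_0\in\mathcal X\subseteq\mathcal K$, $g\notin\mathcal X$ and $\ell\le2L$. The answer NO is *correct* if $v(\mathcal X,g)>\ell$, and YES is *correct* if $v(\mathcal X,g)\le\ell+\eta L$. After YES, the state $g$ becomes known. If this would make $|\mathcal K|>z$, the procedure *overflows* and halts.

For a large universal constant $C_0$, set
$$\iota=\Big\lceil C_0\log\frac{2zATL}{\eta\delta}\Big\rceil,\qquad \beta=\frac{\sqrt\eta}{32L},\qquad \bar n=\Big\lceil\frac{25z\iota}{\beta^2}\Big\rceil,$$
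$$\tau=\frac{\eta L}{16\iota},\qquad N=\Big\lceil\frac{800\iota^2L^2}{\tau^2}\Big\rceil,\qquad \lambda=16N\iota .$$

**Samples.** Each known state has a navigation policy. A *probe* of a pair $i=(s,a)$ resets, navigates to $s$ and plays $a$. When $s$ becomes known, each pair $i=(s,a)$ is probed $\bar n$ times. These are its *public* samples, with empirical law $\bar P_i$. The pair also has a queue of *private* samples, initially empty, and a weight $u_i$, initially 1.

**Public model.** Fix a query. Merge the states outside $\mathcal X\cup\{g\}$ into one state $\bot$, whose only action is RESET, and delete $g$. This gives a substochastic kernel $P^\circ$ with rows indexed by $I=(\mathcal X\times\mathcal A)\cup\{\bot\}$. Its smallest expected lifetime is $V^\star_{\mathcal X,g}$. Write $s(i)$ for the state of row $i$.

Let $Q_i=P_i^\circ$ on RESET rows. On the other rows, with $w_i(s')=\sqrt{2\bar P_i(s')\iota/\bar n}+4\iota/\bar n$, let
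$$Q_i(s')=(\bar P_i(s')-w_i(s'))_+\ \ (s'\in\mathcal X),\qquad Q_i(\bot)=\Big(1-\sum_{s'\in\mathcal X\cup\{g\}}(\bar P_i+w_i)(s')\Big)_+ .$$
Let $U$ be the smallest expected lifetime under $Q$. Extend it to $\mathcal S$ by $U(g)=0$ and $U=U(\bot)$ on the merged states. The polytope of short flows is
$$\Omega=\Big\{d\in\mathbb R_+^I:\ |d|\le3L,\ \ \sum_{i:s(i)=s}d_i=\mathbb 1\{s=s_0\}+\sum_id_iQ_i(s)\ \text{ for all }s\in\mathcal X\cup\{\bot\}\Big\}.$$
For $i\in\mathcal X\times\mathcal A$, define
$$\sigma_i^2=Q_iU^2-(Q_iU)^2+9\beta L^2,\qquad \omega_i=\frac1{2u_i}+\frac{\sigma_i^2}{40L^2},\qquad \kappa_i=\frac1{2u_i\omega_i}\le1.$$
Let $\nu(d)$ put mass $\omega_id_i$ on each pair $i$ and the remaining mass on a blank symbol. Lemma 4 shows that this is a probability vector when it is used.

**Collection.** For $d\in\Omega$, let $\bar d(s)=\sum_{s(i)=s}d_i$ and $\pi(a|s)=d_{(s,a)}/\bar d(s)$, with RESET where $\bar d(s)=0$. Put $\gamma=1-1/(3L)$ and $\mu=\gamma\mathbb 1_{s_0}+(1-\gamma)\bar d$.

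COLLECT$(d)$ runs $\lambda$ episodes. Each draws a start from $\mu/|\mu|$ and navigates there (a start at $\bot$ needs no navigation). It then follows $\pi$, stopping at $g$ or with probability $1-\gamma$ after each step. The transitions observed at $\mathcal X\times\mathcal A$ while following $\pi$ are appended to the private queues.

> **Algorithm 1: STABLEREACH, on query $(\mathcal X,g,\ell)$**
>
> 1. Compute $Q$ and $U$. If $U(s_0)>2L$, return NO.
> 2. While some $d\in\Omega$ has $\sum_{i\ne\bot} d_i/u_i>1$: choose one by a fixed rule, run COLLECT$(d)$, and add $d_i$ to each $u_i$.
> 3. For each $i\in\mathcal X\times\mathcal A$, let $b_i$ be the least power of two with $b_i\ge u_i$. If $i$ holds no *batch* of size $Nb_i$, discard any batch it holds and form one from the next $Nb_i$ samples of its queue. Probe $i$ whenever the queue is empty.
> 4. Let $\hat c_i$ be the mean of $U$ over the batch of $i$, minus $Q_iU$, and let $\hat c_\bot=0$. Let $\hat d$ minimize, over $\Omega$,
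> $$\Phi(d)=\sum_id_i(1+\hat c_i)-\tau\,\mathrm{Ent}(\nu(d)).$$
> 5. Let $\ell'=\ell+\eta L/2$ and $y=\big(1+e^{(\Phi(\hat d)-\ell')/\tau}\big)^{-1}$. With probability $1-y$, return NO.
> 6. Draw a symbol from $\nu(\hat d)$. If it is a pair $i$, *retire* (discard) its batch with probability $\kappa_i$. Run COLLECT$(\hat d)$. If $g$ is new, its navigation policy is the greedy policy of $U$. Return YES.

**Theorem 1.** *Suppose at most $T$ queries are asked, each depending arbitrarily on earlier answers and on the public samples. With probability at least $1-\delta$:*

1. *All answers are correct, and every navigation policy has $\|V_g^\pi\|\le4L$.*
2. *For every $\mathcal X\subseteq\mathcal K$ containing $s_0$, each $g\in\mathcal T_{2L}(\mathcal X)\setminus\mathcal X$ is a* candidate *for $\mathcal X$, meaning that $\bar P_i(g)\ge1/(4L)$ for some $i\in\mathcal X\times\mathcal A$.*
3. *If $k$ answers are YES, the number of steps is*
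$$O\Big(\frac{L(zA+k)\iota^7}{\eta^2}+\frac{L^3z^2A\iota^2}{\eta}\Big).$$

### 3.1 Proof Sketch

The full proof is in Appendix B. The public samples give a coarse model that is valid for all queries at once. One linear correction improves it to accuracy $\eta L$ (Lemma 4). The private samples therefore enter only as costs on a public polytope.

The entropy term ties what an answer reveals about a batch to the probability of retiring that batch (Lemma 5). A batch is thus retired before the queries can adapt to it (Lemma 6). Retirement happens only after YES, and the accompanying call to COLLECT replaces samples faster than they are retired (Lemma 7).

## 4 Learning Fixed Points

The routine CLOSE$(\ell)$ makes repeated *passes*. A pass sets $\mathcal X\leftarrow\mathcal K$ and queries $(\mathcal X,g,\ell)$ for every candidate $g\notin\mathcal X$. The routine stops after a pass that adds no state.

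> **Algorithm 2: Fixed-Point Exploration (FPE)**
>
> For trial $r=1,2,\dots$, start STABLEREACH afresh with $z=2^r$, $T=8LAz^2$ and confidence $\delta/(2r^2)$. On overflow, move to the next trial.
>
> - If $\rho>0$: use $\eta=\rho/r^2$, run CLOSE$(L)$, and return $(\mathcal K,L)$.
> - If $\rho=0$: use $\eta=\epsilon/z$. For $p=0,\dots,z-1$, run CLOSE$(\ell_p)$ with $\ell_p=L+p\eta L$. If this call adds no state, return $(\mathcal K,\ell_p)$.

The next two theorems are proved in Appendix C.

### 4.1 Approximate Fixed Points

**Theorem 2.** *Let $\rho>0$. With probability at least $1-\delta$, FPE solves $\mathrm{FP}(\epsilon,\rho)$ and produces layers $\{s_0\}=\mathcal K_1\subseteq\dots\subseteq\mathcal K_J=\mathcal K_{J+1}=\mathcal K$ with*
$$\mathcal T_L(\mathcal K_j)\subseteq\mathcal K_{j+1}\subseteq\mathcal T_{L(1+\rho)}(\mathcal K_j)\qquad(j\le J).$$
*With $S'=S^\to_{L(1+\rho)}$, its sample complexity is*
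$$\tilde O\Big(\frac{LS'A}{\rho^2}+\frac{L^3S'^2A}{\rho}\Big).$$
*Moreover, for each MDP and $\rho$ there is a set $E$ of radii with $\int_E d\ell/\ell\le2\rho$ such that, for $L\notin E$, the bound holds with $S'=S^\to_L$.*

### 4.2 Exact Fixed Points

**Theorem 3.** *Let $\rho=0$. With probability at least $1-\delta$, FPE returns a radius $\ell\in[L,L(1+\epsilon)]$ and the set $\mathcal S^\to_\ell$, with sample complexity*
$$\tilde O\Big(\frac{LS^3A}{\epsilon^2}+\frac{L^3S^3A}{\epsilon}\Big).$$

### 4.3 Lower Bound

One might hope to save samples by searching for an easy radius. The next result, proved in Appendix D, shows that all radii can be hard simultaneously.

**Theorem 4.** *Let $S\ge64$, $A\ge3$, $L\ge8\log_2S$, $\epsilon\le1/24$, $\rho\in[0,\epsilon]$ and $\delta\le1/4$. Over MDPs with at most $S$ states and $A$ actions, every learner for $\mathrm{FP}(\epsilon,\rho)$ has worst-case sample complexity*
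$$\Omega\Big(\frac{LSA}{\max\{\rho,\epsilon/S\}^2}\Big).$$

**Corollary 5.** *Under these conditions, suppose $\Delta=\max\{\rho,\epsilon/S\}\le1/(L^2S)$. Then the minimax sample complexity of $\mathrm{FP}(\epsilon,\rho)$ over MDPs with $S^\to_{L(1+\epsilon)}\le S$ is $\tilde\Theta(LSA/\Delta^2)$.*

For the upper bound, use Theorem 2 if $\rho\ge\epsilon/S$, and otherwise use Theorem 3 with $\epsilon/2$. The condition on $\Delta$ makes the first term dominant. For exact fixed points it reads $\epsilon\le1/L^2$.

**Comparisons.** Chen et al. (2023, Theorem 4) give a consolidation procedure. From $\mathcal K\subseteq\mathcal S^\to_{L(1+\epsilon)}$ and policies with $\|V^\pi_g\|=O(L)$, it finds policies with $V_g^{\pi_g}(s_0)\le(1+\epsilon)v(\mathcal K,g)$ for all $g\in\mathcal K$, using $\tilde O(LSA/\epsilon^2+LS^2A/\epsilon+L^3S^2A)$ steps. Running it after FPE adds their $\mathrm{AX}^+$ guarantee within our bounds.

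With $\rho=\epsilon$, FPE therefore gives a stronger guarantee than LAE with a leading term smaller by a factor $\Gamma$. Its term in $1/\epsilon$ is larger. Under identifiability, LAE recovers a fixed point exactly with leading cost $\tilde O(LSA/\epsilon^2)$. Our results show that dropping this assumption costs a factor $S^2$ for exact recovery, and only logarithmic factors in the leading term for approximate recovery.

## 5 Conclusion

We determined the leading-order cost of learning a fixed point of the state-expansion operator at every tolerance. It ranges from linear to cubic in the number of states. Three questions remain: 1) whether the lower-order terms can be removed; 2) whether the dependence on $k$ in Theorem 1 is optimal for $k\gg zA$; 3) whether queries may also depend on near-optimal policies for earlier queries, which our analysis does not allow.

## A Notation

An event is *negligible* if its probability is at most $e^{-\iota}$ times a fixed polynomial in $z,A,T,L,1/\eta,\iota$. We choose $C_0$ so that the negligible events below have total probability at most $\delta$, and so that $\iota\ge12$ and $T(zA+2)e^{-\iota}\le\log2$.

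We use Bernstein's inequality in the following form. With probability at least $1-2e^{-\Lambda}$, the mean of $n$ i.i.d. variables in $[0,B]$ with variance at most $\sigma^2$ is within $\sqrt{2\sigma^2\Lambda/n}+B\Lambda/n$ of its expectation.

The flow constraints give, for every $d\in\Omega$ and every function $h$ on $\mathcal X\cup\{\bot\}$,
$$h(s_0)=\sum_id_i\big(h(s(i))-Q_ih\big).\tag{1}$$
We write $c_i=(P_i^\circ-Q_i)U$ and $F(d)=\sum_id_i(1+c_i)$.

## B Analysis of Algorithm 1

### B.1 Properties of the public model

Call the public samples of $i$ *good* if $|\bar P_i(s')-P_i(s')|\le w_i(s')$ for all $s'\in\mathcal S$.

**Lemma 3.** *Outside a negligible event, all public samples are good. In that case item 2 of Theorem 1 holds, and every query has $Q\le P^\circ$ entrywise with $|P_i^\circ-Q_i|\le\beta$.*

*Proof.* Fix a pair at the moment its state becomes known. Let $\zeta=\iota/\bar n$, $p=P_i(s')$ and $\bar p=\bar P_i(s')$. We first show that $|\bar p-p|\le\sqrt{2p\zeta}+\zeta$ for all $s'$.

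At most $\bar n$ states have $p\ge1/\bar n$, and Bernstein's inequality covers them. For any other state, failure requires at least $\iota$ occurrences. This has probability at most $(\bar np)^\iota/\iota!\le\bar np\,e^{-\iota}$, and these bounds sum to at most $\bar ne^{-\iota}$.

The inequality implies $\sqrt p\le\sqrt{\bar p}+2\sqrt\zeta$, and hence $|\bar p-p|\le w_i(s')$. A union bound over at most $zA$ pairs proves the first claim.

Goodness gives $Q\le P^\circ$ directly. By Cauchy–Schwarz and $z\zeta\le\beta^2/25$,
$$|P_i^\circ-Q_i|\le2\sum_{s'\in\mathcal X\cup\{g\}}w_i(s')\le4\sqrt{z\zeta}+16z\zeta\le\beta.$$

Finally, suppose $v(\mathcal X,g)\le2L$ and $g\neq s_0$. Summing the probability of entering $g$ along the optimal trajectory gives $1\le2L\max_{i\in\mathcal X\times\mathcal A}P_i(g)$. Since $w_i(g)\le\beta\le1/(4L)$, the state $g$ is a candidate. ∎

From now on we stop the analysis at the first public sample that is not good.

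**Lemma 4** (Linear correction). *We have $U\le V^\star_{\mathcal X,g}$. If $U(s_0)\le2L$, then:*

- *(a) the greedy policy $\pi$ of $U$ has $\|V^\pi_g\|\le4L$;*
- *(b) $\min_\Omega F\le v(\mathcal X,g)\le\min_\Omega F+\eta L/32$;*
- *(c) $\mathrm{Var}_{P_i}(U)\le\sigma_i^2$, and after Line 2, $\sum_{i\neq\bot}\omega_id_i\le1$ for all $d\in\Omega$.*

*Proof.* Write $V=V^\star_{\mathcal X,g}$. Since $Q\le P^\circ$, we have $U\le V$. If $U(s_0)\le2L$, resetting gives $\|U\|\le3L$, so $0\le c_i\le3\beta L\le1/10$.

(a) For greedy actions, $U(s(i))=1+Q_iU\ge1-3\beta L+P_i^\circ U$. Iterating gives $V_g^\pi\le U/(1-3\beta L)$. This proves (a), and also $V(s_0)\le3L$ and $0\le V-U\le10\beta L^2$.

(b) Let $\xi_i=(P_i^\circ-Q_i)(V-U)\in[0,10\beta^2L^2]$. The Bellman equation gives
$$V(s(i))-Q_iV\le1+c_i+\xi_i,$$
with equality for optimal actions. By (1), every $d\in\Omega$ satisfies $V(s_0)\le F(d)+30\beta^2L^3\le F(d)+\eta L/32$.

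The occupancy measure under $Q$ of an optimal policy for $V$ has mass at most $V(s_0)\le3L$, so it lies in $\Omega$. For this flow, equality and $\xi\ge0$ give $F(d)\le V(s_0)$.

(c) The variance bound follows from $P_i^\circ U^2\le Q_iU^2+9\beta L^2$ and $P_i^\circ U\ge Q_iU$. Applying (1) to $U^2$ and using $U(s(i))\le1+Q_iU$,
$$\sum_id_i\big(Q_iU^2-(Q_iU)^2\big)\le\sum_id_i\big(U(s(i))^2-(Q_iU)^2\big)\le6L|d|.$$
Thus $\sum_{i\ne\bot}d_i\sigma_i^2\le3L(6L+9\beta L^2)\le20L^2$. The exit condition of Line 2 completes the proof. ∎

### B.2 Stability of one answer

The *outcome* of Lines 5–6 is either NO or the drawn symbol. Its law is $q=(1-y,\ y\nu(\hat d))$, on a set $\mathcal O$ of at most $zA+2$ elements. Call the batch of $i$ *accurate* for the query if
$$|\hat c_i-c_i|\le\tau\omega_i\sqrt{\kappa_i}=\tau\sqrt{\omega_i/(2u_i)}.\tag{2}$$

**Lemma 5.** *Suppose the batch of $i$ is accurate. Let $q'$ be the outcome law when $\hat c_i$ is replaced by $c_i$ and all other costs are unchanged. Let $q''_o=(q'_o+e^{-\iota})/Z$, where $Z=1+|\mathcal O|e^{-\iota}$. Then*
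$$\sum_oq_o\,\big(1-\kappa_i\mathbb 1\{o=i\}\big)\,(q_o/q''_o)^{1/\iota}\le Z.$$

*Proof.* Consider the convex set $\mathcal C=\{(y,yd):y\in[0,1],\ d\in\Omega\}$. For $(y,x)\in\mathcal C$, let $q(y,x)$ put mass $1-y$ on NO, mass $\omega_jx_j$ on each pair $j$, and the rest on the blank symbol. This map is affine. Define
$$G(y,x)=\sum_jx_j(1+\hat c_j)-y\ell'-\tau\,\mathrm{Ent}(q(y,x)).$$
By the chain rule for entropy,
$$G(y,yd)=y(\Phi(d)-\ell')+\tau\big(y\log y+(1-y)\log(1-y)\big).$$
So the algorithm's point $(y,x)=(y,y\hat d)$ minimizes $G$ on $\mathcal C$.

Let $(y',x')$ be the corresponding point for the modified cost. The derivative of $G$ at $(y,x)$ toward $(y',x')$ is nonnegative:
$$\sum_j(x_j'-x_j)(1+\hat c_j)-(y'-y)\ell'+\tau\sum_o(q_o'-q_o)\log q_o\ge0.$$
In particular $q_o=0<q_o'$ is impossible, because the derivative would be $-\infty$. The symmetric statements hold too, so $q$ and $q'$ have the same support.

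On this support let $r_o=\log(q_o/q_o')$. Adding the two inequalities and using (2),
$$\mathsf J:=\sum_o(q_o-q_o')r_o\le\frac{|\hat c_i-c_i|\,|x_i-x_i'|}{\tau}\le\sqrt{\kappa_i}\,|q_i-q_i'|.$$
Every term of $\mathsf J$ is nonnegative, so $|r_i|\le\sqrt{\kappa_i}\le1$ if $q_i>0$. Hence $|q_i-q_i'|\le2\sqrt{\kappa_i}\,q_i$, and
$$\mathsf J\le2\kappa_iq_i.\tag{3}$$

Let $\tilde r_o=\min\{r_o,\iota\}$, so that $q_o/q_o''\le Ze^{\tilde r_o}$. We have
$$q_o\tilde r_o^2\le(1+\iota)(q_o-q_o')r_o.$$
For $r_o\ge0$, this follows from $1-e^{-r_o}\ge\tilde r_o/(1+\iota)$. For $r_o<0$, it follows from $e^{|r_o|}-1\ge|r_o|$. Also $\sum_oq_o\tilde r_o\le\mathrm{KL}(q\|q')\le\mathsf J$.

Using $e^t\le1+t+t^2$ for $t\le1$, then (3) and $\iota\ge12$,
$$\sum_oq_oe^{\tilde r_o/\iota}\le1+3\mathsf J/\iota\le1+\kappa_iq_i/2.$$
The retirement factor subtracts $\kappa_iq_ie^{\tilde r_i/\iota}\ge\kappa_iq_i/2$ from this sum. The claim follows because $Z^{1/\iota}\le Z$. ∎

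### B.3 Accuracy under adaptive queries

**Lemma 6.** *Outside a negligible event, every batch is accurate for every query that uses it in Line 4.*

*Proof.* **Removing the trajectories.** Generate the MDP from three independent i.i.d. stacks of next states per pair: one for public samples, one for private samples, and one for all other transitions. The purpose of each transition is fixed before it is observed, so this gives the correct law.

Batches are consecutive, disjoint segments of the private stacks. The queries, weights, batches, outcomes and retirements are determined by a recursion on the public stacks, the private stacks and independent coins. This recursion never refers to when an entry was collected. It is therefore distributed as the process in which each public sample and each batch is drawn fresh when needed. Denote the law of this process by $\mathbb P$.

**A comparison process.** Fix $t\le T$ and $j\le zAT$, and let $B$ be the $j$-th batch created. Let $\mathcal E$ be the event that query $t$ is the first use of $B$ at which it is inaccurate.

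Define $\mathbb P'$ by one change: whenever $B$ is used, the outcome is drawn from the law $q''$ defined in Lemma 5. Under $\mathbb P'$, the contents of $B$ influence nothing. Given its pair $i$ and its size, they are independent of query $t$ and of the weights.

If $B$ is used at query $t$, its size is at least $Nu_i$. Apply Bernstein's inequality with $\Lambda=2\iota^2$, using $\sigma_i^2\le40L^2\omega_i$ and $1/(2u_i)\le\omega_i$. Except with probability $2e^{-\Lambda}$,
$$|\hat c_i-c_i|\le L\Big(\sqrt{160\Lambda/N}+6\Lambda/N\Big)\sqrt{\omega_i/(2u_i)}\le\tau\sqrt{\omega_i/(2u_i)}.$$
Thus $\mathbb P'(\mathcal E)\le2e^{-2\iota^2}$.

**Change of measure.** The likelihood ratio $\mathcal L_n$ of $\mathbb P$ to $\mathbb P'$ after $n$ queries is the product of $q_o/q_o''$ over the uses of $B$. Let $M_n=\mathcal L_n^{1/\iota}$ if all uses of $B$ so far were accurate and $B$ has not been retired in Line 6. Otherwise let $M_n=0$.

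By Lemma 5, each query multiplies the $\mathbb P$-expectation of $M$ by at most $1+(zA+2)e^{-\iota}$. Hence $\mathbb E M_{t-1}\le2$. On $\mathcal E$ we have $M_{t-1}=\mathcal L_{t-1}^{1/\iota}$, and $\mathcal E$ is determined before the outcome of query $t$. Therefore
$$\mathbb P(\mathcal E)\le\mathbb P(M_{t-1}>e^\iota)+e^{\iota^2}\,\mathbb P'(\mathcal E)\le4e^{-\iota}.$$
A union bound over $t$ and $j$ finishes the proof. ∎

### B.4 Sample collection

**Lemma 7.** *Line 2 calls COLLECT $O(zA\iota)$ times in total. Outside a negligible event, Line 3 probes each pair at most $\lambda/4+6L\iota$ times in total.*

*Proof.* Each call in Line 2 increases $\sum_i\log u_i$ by at least $\log(1+\sum_{i\ne\bot}d_i/u_i)>\log2$. After $m$ calls, $u_i\le1+3Lm$. So $m\log2\le zA\log(1+3Lm)$, which proves the first claim.

**One episode.** Let $Y$ be the number of samples of $i$ collected in one episode of COLLECT$(d)$. The flow equation $\bar d=\mathbb 1_{s_0}+\bar dQ^\pi$ can be rewritten as $\bar d=\mu+\gamma\bar dQ^\pi$, so $\bar d=\mu\sum_{n\ge0}(\gamma Q^\pi)^n$. Since $Q\le P^\circ$ and $|\mu|\le2$, we get $\mathbb EY\ge d_i/2$.

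From any visit, the expected number of remaining steps, including the current one, is at most $3L$. Thus $\mathbb EY^2\le6L\,\mathbb EY$. For $0<\theta\le1/(6L)$, this gives
$$\mathbb Ee^{-\theta Y}\le1-\theta\,\mathbb EY+3L\theta^2\,\mathbb EY\le e^{-\theta d_i/4}.\tag{4}$$

**Supply and demand.** Fix a pair $i$, indexed by its order of admission. Let $R$ count its samples from COLLECT, and let $D$ be the total size of its batches retired in Line 6. Fix a power of two $b$, put $\theta=1/(Nb+6L)$, and consider
$$W=\exp\Big(\theta\big(D-R+\lambda(u_i-1)/4\big)\Big),$$
stopped once $u_i>b$. We claim that $W$ is a supermartingale, where one step is an iteration of Line 2 or an execution of Lines 5–6.

For Line 2, this is (4). A NO leaves $W$ unchanged. Given YES, $D$ increases by $Nb_i\le\min\{2Nu_i,1/\theta\}$ with probability $\kappa_i\omega_i\hat d_i=\hat d_i/(2u_i)$. This multiplies the expectation of $W$ by at most $e^{2\theta N\hat d_i}$. The conditionally independent call to COLLECT multiplies it by at most $e^{-\theta\lambda\hat d_i/4}$. The product is at most 1, which proves the claim.

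Apply Ville's inequality, with a union bound over pairs and the possible values of $b$. Outside a negligible event, taking $b=b_i\le2u_i$ gives, at every execution of Line 3,
$$D-R\le(2Nu_i+6L)\iota-\lambda(u_i-1)/4.$$
The batches of $i$ not counted in $D$ have distinct sizes, so they total at most $2Nb_i\le4Nu_i$. Since $\lambda/4\ge2N\iota+4N$, the total size of all batches exceeds $R$ by at most $\lambda/4+6L\iota$. Probes are made only when the queue is empty, so this bounds their number. ∎

### B.5 Proof of Theorem 1

Item 2 is in Lemma 3, and the bound on navigation policies is Lemma 4(a). A NO in Line 1 is correct because $v(\mathcal X,g)\ge U(s_0)>2L$.

Consider any other query whose batches are accurate. By (2) and Lemma 4(c), $|\sum_id_i(\hat c_i-c_i)|\le\tau$ on $\Omega$. The entropy lies in $[0,\iota]$. Lemma 4(b) then gives
$$|\Phi(\hat d)-v(\mathcal X,g)|\le\tau+\tau\iota+\eta L/32\le\eta L/4.$$
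Note that $\eta L/4=4\iota\tau$. If $v(\mathcal X,g)\le\ell$, then $1-y\le e^{-4\iota}$. If $v(\mathcal X,g)>\ell+\eta L$, then $y\le e^{-4\iota}$. Together with Lemma 6, an incorrect answer is a negligible event.

By Lemma 7, the number of probes and episodes is $O\big(zA\bar n+zAL\iota+\lambda(zA\iota+k)\big)$. Navigation ends within any block of $\lceil8L\rceil$ steps with probability at least $1/2$. The rest of an episode is dominated by a geometric variable of mean $3L$. So, outside a negligible event, every probe and episode takes $O(L\iota)$ steps. Substituting $\lambda=O(\iota^5/\eta^2)$ and $\bar n=O(zL^2\iota/\eta)$ proves item 3. ∎

## C Analysis of Algorithm 2

A pass asks at most $4LAz$ queries. In one trial, at most $z$ passes add a state and at most $z$ do not, so the limit $T$ is respected. Also $k\le z$. We work on the event that Theorem 1 holds in every trial, which has probability at least $1-\delta$.

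By items 1 and 2, a completed pass at radius $\ell$ turns $\mathcal X$ into a set $\mathcal X'$ with
$$\mathcal T_\ell(\mathcal X)\subseteq\mathcal X'\subseteq\mathcal X\cup\mathcal T_{\ell+\eta L}(\mathcal X).\tag{5}$$
The right inclusion also holds for a pass interrupted by overflow.

**Proof of Theorem 2.** Let $\mathcal K_j$ be the set at the start of pass $j$. By (5), monotonicity and induction,
$$\mathcal T_L(\mathcal K_j)\subseteq\mathcal K_{j+1}\subseteq\mathcal T_{L(1+\eta)}(\mathcal K_j)\subseteq\mathcal S^\to_{L(1+\eta)}.$$
At the last pass, this shows that the output is a solution. It also shows that trial $r$ cannot overflow if
$$S^\to_{L(1+\rho/r^2)}\le2^r.\tag{6}$$
So the last trial has $z\le2S^\to_{L(1+\rho)}$. Summing Theorem 1 over trials gives the bound.

The final claim follows the argument of Borel's growth lemma (Borel, 1897). Let $a_r=\inf\{\ell\geq1:S_\ell^\to>2^r\}$. Let $E$ be the union of the intervals $[a_r/(1+\rho/r^2),\,a_r]$ over $r\ge1$ with $a_r<\infty$. Its logarithmic measure is at most $\sum_r\rho/r^2\le2\rho$.

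For $L\notin E$, take the least $r\ge1$ with $S_L^\to\le2^r$. Then $L\le a_r$, and since $L\notin E$, we have $L(1+\rho/r^2)<a_r$. Thus (6) holds with $2^r\le2S_L^\to$. ∎

**Proof of Theorem 3.** By (5) and induction, $\mathcal K\subseteq\mathcal S^\to_{\ell_p}$ before call $p$, and $\mathcal K\subseteq\mathcal S^\to_{\ell_p+\eta L}$ during it. If the call adds nothing, then $\mathcal T_{\ell_p}(\mathcal K)\subseteq\mathcal K$, and hence $\mathcal K=\mathcal S^\to_{\ell_p}$.

The $z$ calls cannot all add a state without overflow, so every trial either returns or overflows. Every admitted state lies in $\mathcal S^\to_{L(1+\epsilon)}$, so overflow is impossible once $z\ge S$. Summing Theorem 1 with $\eta=\epsilon/z$ over the trials with $z\le2S$ gives the bound. ∎

## D Proof of Theorem 4

We build two rulers of evenly spaced goals. A fixed point at any radius reveals whether one ruler is shifted against the other, and the shift depends on one of $\Omega(SA)$ arms.

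**Construction.** Let $n=2^h\ge8$ be the largest power of two with $n\le S/8$. Set
$$\alpha=\max\{\rho,2\epsilon/n\}\le\tfrac1{24},\qquad a=\tfrac L8+h+1\le \tfrac L4,\qquad L_k=L+(k-1)\alpha L.$$
Take three complete binary trees of depth $h$, navigated deterministically by actions 0 and 1. Their roots are $x_0,x_1,x_2$. The other transitions are as follows, and all unspecified actions reset.

- At $s_0$, action 0 moves to $x_0$ with probability $8/L$, and action 1 moves to $x_1$ with probability $2/L$. Otherwise the agent stays at $s_0$.
- Each non-reset action at a leaf below $x_0$ is an *arm*. It leads to $x_2$ with probability $p=2a/L$, and otherwise to $s_0$.
- Below each of $x_1$ and $x_2$, the $k$-th leaf has its own *mark* state. Action 0 moves from the leaf to its mark with probability $1/(L_k-L/2-h)$, and otherwise stays.

This MDP $\mathcal M_0$ has $8n-2\le S$ states and $n(A-1)$ arms. For an arm $i$, let $\mathcal M_i$ raise its success probability to $p'=p/(1-6\alpha)$.

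**Solutions distinguish the models.** An attempt at an arm takes $a$ steps in expectation. So the optimal hitting time of $x_2$ is $L/2$ in $\mathcal M_0$ and $L/2-3\alpha L$ in $\mathcal M_i$. For $x_1$ it is always $L/2$.

All states other than marks lie in $\mathcal S_L^\to$, and hence in any solution $\mathcal K$. The $k$-th mark of either ruler therefore has $v(\mathcal K,\cdot)=L_k$, except that in $\mathcal M_i$ the $k$-th mark of the second ruler has value $L_k-3\alpha L$.

Let $(\mathcal K,\ell)$ be a solution, and let $k^*$ be the largest $k$ with $L_k\le\ell$. Then $k^*+3\le\epsilon/\alpha+4\le n$ and $L_{k^*+2}>\ell+\rho L$. An unshifted ruler thus has $k^*$ or $k^*+1$ marks in $\mathcal K$, while a shifted ruler has at least $k^*+3$. The second count minus the first is at most 1 in $\mathcal M_0$ and at least 2 in $\mathcal M_i$, whatever $\ell$ is.

**Information bound.** Suppose a learner has sample complexity $\mathcal N$ on all these MDPs. Consider the event that it stops within $\mathcal N$ steps with a count difference of at least 2. This event has probability at most $1/4$ in $\mathcal M_0$ and at least $3/4$ in each $\mathcal M_i$.

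Let $n_i$ be the number of pulls of arm $i$ in the first $\mathcal N$ steps. Pinsker's inequality and the chain rule give
$$\mathbb E_0[n_i]\,\mathrm{kl}(p,p')\ge1/2.$$
We have $p\le1/2$, $1/4\le p'\le2/3$ and $p'-p\le4\alpha$. So $\mathrm{kl}(p,p')\le(p'-p)^2/(p'(1-p'))\le86\alpha^2$.

Every pull requires a new move from $s_0$ to $x_0$, so $\sum_i\mathbb E_0[n_i]\le8\mathcal N/L$. Therefore
$$\mathcal N\ge\frac{Ln(A-1)}{1376\,\alpha^2}.$$
Since $n>S/16$ and $\alpha\le32\max\{\rho,\epsilon/S\}$, the theorem follows. ∎
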